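# Bounded Semantics for Asynchronous Team Logics: Decidability and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study TeamCTL, the temporal team logic whose operators quantify over time evaluation functions, with splitting and Boolean negation. For every set of operators taken from $\mathsf X,\mathsf X_\exists,\mathsf X_\forall,\mathsf F_\exists,\mathsf F_\forall,\mathsf G_\exists,\mathsf G_\forall,\mathsf U_\exists,\mathsf U_\forall,\mathsf M_\exists$, we show that model checking is decidable if and only if the set is contained in $\{\mathsf X,\mathsf X_\exists,\mathsf X_\forall,\mathsf F_\exists,\mathsf G_\forall\}$. This holds in multiset and in set semantics, with no restriction on the size of teams or on the time evaluation functions. The largest decidable logic expresses bounded termination, and its satisfiability and synthesis problems are also decidable. We prove two further results in multiset semantics. Model checking the left-flat fragment of Kontinen, Sandström and Virtema is PSPACE-complete on arbitrary finite Kripke structures. Adding the unbounded asynchronous operators to the decidable logic yields a model checking instance that is independent of ZFC.

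## 1 Introduction

A formula of linear temporal logic (LTL) constrains the executions of a system one at a time. Many requirements instead concern the set of executions as a whole, and these are known as *hyperproperties* [7]. The standard example is *bounded termination*: there is one time bound within which every execution halts.

Krebs et al. [12] proposed to specify hyperproperties by evaluating temporal formulae on sets of traces, called *teams*. In their synchronous semantics, all traces advance by the same amount. This suffices for bounded termination, but Lück [14] showed that with Boolean negation, model checking is as hard as third-order arithmetic. The decidable synchronous fragments in [12, 18] give up splitting or severely restrict negation. Gutsfeld et al. [9] introduced *time evaluation functions* (tefs), which schedule the progress of the individual traces. Their logic TeamCTL is highly undecidable already with Boolean disjunction, and their positive results concern finite teams.

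Kontinen, Sandström and Virtema [10] turned to the asynchronous semantics in search of logics that are both decidable and expressive. They obtained decidable fragments through normal forms. These normal forms also place the fragments inside the Boolean closure of one-variable HyperLTL [11], so bounded termination is lost. In [10, Section 6] they transfer their results to a negation-free, left-flat fragment of TeamCTL over *finite* teams, and they show that the transfer fails for infinite teams. The reason is that an eventuality witnessed by a tef carries a uniform time bound.

**Our contribution.** We show that this uniform bound is compatible with decidability, even when splitting and negation are nested freely. We introduce a *bounded semantics*, in which traces advance independently but by uniformly bounded amounts, and reduce it to monadic second-order logic (MSO) on the infinite tree. We then determine exactly which of the tef operators above preserve decidability. To our knowledge, this gives the first decidable temporal team logic that has unrestricted splitting and negation and expresses bounded termination. Table 1 lists the results.

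| Logic | Semantics | Result | Theorem |
|---|---|---|---|
| $\mathrm{TeamCTL}(\mathcal C_0,\sim)$ | strict, lax | model checking, satisfiability and realisability are decidable | 15 |
| $\mathrm{TeamLTL}^b(\sim)$ | strict | the same | 15 |
| left-flat $\mathrm{TeamCTL}(\mathsf X,\mathsf G_\forall,\mathsf M_\exists,\veebar)$ | strict | model checking is PSPACE-complete | 16 |
| $\mathrm{TeamCTL}(\mathcal C,\sim)$, $\mathcal C\not\subseteq\mathcal C_0$ | strict, lax | model checking is undecidable | 17 |
| asynchronous $\mathrm{TeamLTL}(\sim)$ with $\mathsf F_\exists$ | strict | one instance is equivalent to $\mathfrak b=\mathfrak d$ | 18 |

*Table 1. Here $\mathcal C_0=\{\mathsf X,\mathsf X_\exists,\mathsf X_\forall,\mathsf F_\exists,\mathsf G_\forall\}$. Teams may be infinite throughout.*

The reduction to MSO faces two obstacles. First, splitting quantifies over arbitrary sets of branches, and adding such quantifiers to MSO destroys decidability ([16]; see also [3]). We prove that countable teams suffice for our logic. Second, a bounded shift cuts a team into arbitrarily many pieces, whereas an MSO formula has a fixed number of variables. We show that the pieces can be merged into a number of groups that depends only on the formula. This step follows the composition method [8, 16] and resembles the power set construction for forest algebras [6].

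## 2 Preliminaries

Let $\mathrm{AP}$ be a finite set of propositions and let $\Sigma=2^{\mathrm{AP}}$. A *trace* is a word $t\in\Sigma^\omega$, and $t[n,\infty]$ is its suffix from position $n$. LTL-formulae $\alpha$ have their classical meaning on traces.

A *multiteam* is a family $T=(t_i)_{i\in I}$ of traces, of any cardinality, taken up to renaming of indices. Its members are counted with repetition. Its *support* is the set of traces occurring in it. A *team* is a multiteam without repetitions. Disjoint union is written $\uplus$. For $f\colon I\to\mathbb N$ we put $T[f]=(t_i[f(i),\infty])_{i\in I}$. Functions are compared pointwise.

**Definition 1 (Strict asynchronous semantics [10, 12]).** Conjunction $\wedge$ and Boolean negation $\sim$ are classical, and

$$
\begin{aligned}
T&\models[\alpha] &&\iff t_i\models\alpha\text{ for all }i\in I,\\
T&\models\varphi\vee\psi &&\iff T=T_1\uplus T_2\text{ for some }T_1\models\varphi,\ T_2\models\psi,\\
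T&\models\mathsf X\varphi &&\iff T[1]\models\varphi,\\
T&\models\varphi\,\mathsf U\,\psi &&\iff \text{for some }f,\ T[f]\models\psi\text{ and }T'[g]\models\varphi\text{ for all }g<f\text{ on }T'.
\end{aligned}
$$

Here $T'$ consists of the members with $f(i)\neq0$.

A literal $\ell$ is the atom $[\ell]$. A propositional formula $\alpha$ in negation normal form is equivalent to $[\alpha]$. Dependence atoms, inclusion atoms and the other generalised atoms of [10] are Boolean combinations of atoms $[\alpha]$. So are the quasi-flat formulae of [10].

We write $\veebar$ for Boolean disjunction, $\mathsf F\psi$ for $\top\,\mathsf U\,\psi$, and $\mathsf G\psi$ for ${\sim}\mathsf F{\sim}\psi$. We use three further idioms (cf. [14]):

- $\top\vee\psi$ says that some subteam satisfies $\psi$.
- $\langle\alpha\rangle:={\sim}[\neg\alpha]$ says that some member satisfies $\alpha$.
- $\alpha\hookrightarrow\psi:=[\neg\alpha]\vee([\alpha]\wedge\psi)$ says that $\psi$ holds in the subteam of all members satisfying $\alpha$.

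**Definition 2 (Tef operators [9, 10]).** A *tef* for $T$ is a sequence of functions $\tau(k)\colon I\to\mathbb N$ with $\tau(0)=0$, $\tau(k)\le\tau(k+1)\le\tau(k)+1$ and $\tau(k+1)\ne\tau(k)$. We waive the last condition when $I=\emptyset$. For $Q\in\{\exists,\forall\}$, ranging over tefs,

$$
\begin{aligned}
T&\models\mathsf X_Q\varphi&&\iff Q\tau:\ T[\tau(1)]\models\varphi,\\
T&\models\mathsf G_Q\varphi&&\iff Q\tau\,\forall k:\ T[\tau(k)]\models\varphi,\\
T&\models\varphi\,\mathsf U_Q\,\psi&&\iff Q\tau\,\exists k:\ T[\tau(k)]\models\psi\text{ and }T[\tau(m)]\models\varphi\text{ for all }m<k.
\end{aligned}
$$

We put $\mathsf F_Q\psi:=\top\,\mathsf U_Q\,\psi$ and $\psi\,\mathsf M_\exists\,\varphi:=\varphi\,\mathsf U_\exists\,(\varphi\wedge\psi)$. In $\varphi\,\mathsf U_\exists\,\psi$ and $\psi\,\mathsf M_\exists\,\varphi$, we call $\varphi$ the *invariant*.

The logic $\mathrm{TeamCTL}(\mathcal C,\sim)$ is built from literals using $\wedge,\vee,\sim$ and the operators in $\mathcal C$.

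MSO is always interpreted in the tree $\Sigma^*$, with one successor function for each letter. We use Rabin's theorems in the following form [15, 17]. The MSO theory of this tree is decidable. Formulae translate into parity tree automata at the cost of a bounded number of exponentials for each level of nested quantifier blocks. For a satisfiable formula, one can compute a satisfying assignment consisting of regular sets.

## 3 Bounded Semantics for TeamLTL

We begin by identifying the configurations that a tef can reach.

**Lemma 3.** *The functions of the form $\tau(k)$ are exactly the bounded functions $I\to\mathbb N$. If $I\neq\emptyset$, those of the form $\tau(1)$ are exactly the nonzero functions $I\to\{0,1\}$.*

*Proof.* We always have $\tau(k)\le k$. Conversely, if $f$ has maximum $k$, put $\tau(m)=\min(f,m)$ for $m\le k$ and $\tau(m)=f+m-k$ for $m>k$. ∎

Let $\mathsf U^b$ be defined like $\mathsf U$ in Definition 1, but with $f$ required to be bounded. It lies between the synchronous until, where $f$ is constant, and the asynchronous one. By Lemma 3, $\mathsf F_\exists\psi\equiv\top\,\mathsf U^b\,\psi$. Also $\mathsf G_\forall\equiv{\sim}\mathsf F_\exists{\sim}$ and $\mathsf X_\forall\equiv{\sim}\mathsf X_\exists{\sim}$.

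**Definition 4.** A formula is *plain* if it is built from atoms $[\alpha]$ using $\wedge,\vee,\mathsf X,\mathsf G_\forall,\mathsf M_\exists$. The logic $\mathrm{TeamLTL}^b(\sim)$ is built from atoms $[\alpha]$ using

- $\wedge$, $\vee$, $\sim$, $\mathsf U^b$ and the operators in $\mathcal C_0$, without restriction, and
- $\mathsf U_\exists$ and $\mathsf M_\exists$ with plain invariants.

We also give TeamCTL a set semantics, following the principle of [10] that traces may be copied at will. In this *lax* semantics, formulae are evaluated on teams, and the two parts of a split may overlap. A quantifier over tefs ranges over pairs $(S,\tau)$, where $S$ is a multiteam with support $T$ and $\tau$ is a tef for $S$. Arguments of temporal operators are evaluated on the supports of the shifted multiteams. Unless we say otherwise, the semantics is strict.

**Example 5.** The formula $\mathsf F_\exists\,\mathit{end}$ expresses bounded termination. It fails on $T=\{\emptyset^n\{\mathit{end}\}^\omega\mid n\in\mathbb N\}$ and holds on all finite subteams of $T$. A Boolean combination of atoms has the same truth value on $T$ as on some finite subteam, obtained by keeping one counterexample to each false atom. Hence no quasi-flat formula is equivalent to $\mathsf F_\exists\,\mathit{end}$.

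With splitting and negation one can compare bounds. The formula
$${\sim}\big(\top\vee(\mathsf F_\exists\,\mathit{req}\wedge{\sim}\mathsf F_\exists\,\mathit{grant})\big)$$
says that, for some function $h$, every trace with a request by time $n$ has a grant by time $h(n)$.

Call $\varphi$ *additive* if $\emptyset\models\varphi$, and $T\uplus S\models\varphi$ holds exactly when both $T\models\varphi$ and $S\models\varphi$.

**Lemma 6.** *If $\varphi$ is additive, then $T\models\psi\,\mathsf M_\exists\,\varphi$ if and only if there is a bounded $f$ such that $T[f]\models\psi$ and $T[g]\models\varphi$ for all $g\le f$. Every plain formula is additive.*

*Proof.* Let $\tau$ and $k$ witness $\psi\,\mathsf M_\exists\,\varphi$, and let $g\le f:=\tau(k)$. Each $i$ has some $m\le k$ with $\tau(m)(i)=g(i)$. Thus $T[g]$ is a disjoint union of parts of $T[\tau(0)],\dots,T[\tau(k)]$, and it satisfies $\varphi$ by additivity. For the converse, use the tef in the proof of Lemma 3.

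The second claim follows by induction, using the first for $\mathsf M_\exists$. Indeed, a split of $T\uplus S$ is a pair of splits, and a bounded function on $T\uplus S$ is a pair of bounded functions. ∎

It is convenient to prove our main results for a logic with just two operators besides the Boolean ones. Let $t$ be a trace that does not use the proposition $p$. For finite $u\subseteq\mathbb N$, let $t^u$ be $t$ with $p$ added at the positions in $u$.

**Definition 7.** A *$p$-expansion* of $(t_i)_{i\in I}$ is a multiteam $(t_i^{u_i})_{i\in I}$ such that, for some $n$, all $u_i$ are contained in $\{0,\dots,n-1\}$. A *duplication* replaces every member by at least one and at most $n$ copies, for some $n$. The logic QB has the syntax
$$\Phi::=[\alpha]\mid\Phi\wedge\Phi\mid{\sim}\Phi\mid\exists p\,\Phi\mid\mathsf D\Phi .$$
The formula $\exists p\,\Phi$ holds if some $p$-expansion satisfies $\Phi$, and $\mathsf D\Phi$ holds if some duplication does. Quantified propositions are always fresh.

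**Proposition 8.** *Let $\varphi$ be a formula of $\mathrm{TeamLTL}^b(\sim)$, or of lax $\mathrm{TeamCTL}(\mathcal C_0,\sim)$. One can compute in exponential time an equivalent QB-formula of depth $O(|\varphi|)$. In the lax case, $\varphi$ is evaluated on the support of the multiteam.*

*Proof.* A *pointer* is a quantified proposition that occurs at most once on each member. This condition is an atom, and we tacitly add it to every quantifier below. A pointer $x$ amounts to a bounded partial function from members to positions. Let $S|x$ consist of the suffixes starting at $x$ of the members on which $x$ is defined, with the auxiliary propositions erased.

Pointwise comparisons of pointers are atoms, since LTL expresses them trace by trace. For example, $[x\le y]$ says that $x$ and $y$ have the same domain and that $x\le y$ on it. The atom $[x=y\sqcup z]$ says that the partial function $x$ is the disjoint union of $y$ and $z$. The atom $[x\le z<y]'$ says that $z$ is defined exactly where $x<y$, and that $x\le z<y$ there.

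We define $\varphi^x$ so that $S\models\varphi^x$ if and only if $S|x\models\varphi$. The translation commutes with $\wedge$ and $\sim$, and

$$
\begin{aligned}
[\alpha]^x&=[\mathsf G(x\to\alpha)],\\
(\varphi\vee\psi)^x&=\exists y\exists z\,([x=y\sqcup z]\wedge\varphi^y\wedge\psi^z),\\
(\mathsf X\varphi)^x&=\exists y\,([y=x+1]\wedge\varphi^y),\\
(\mathsf X_\exists\varphi)^x&=\exists y\,\big([x\le y\le x+1]\wedge({\sim}[y=x]\veebar[\mathsf G\neg x])\wedge\varphi^y\big),\\
(\mathsf F_\exists\varphi)^x&=\exists y\,([x\le y]\wedge\varphi^y),\\
(\varphi\,\mathsf U^b\,\psi)^x&=\exists y\,\big([x\le y]\wedge\psi^y\wedge{\sim}\exists z([x\le z<y]'\wedge{\sim}\varphi^z)\big),\\
(\psi\,\mathsf M_\exists\,\varphi)^x&=\exists y\,\big([x\le y]\wedge\psi^y\wedge{\sim}\exists z([x\le z\le y]\wedge{\sim}\varphi^z)\big).
\end{aligned}
$$

Correctness follows from Lemmas 3 and 6. We translate $\mathsf X_\forall$ and $\mathsf G_\forall$ by duality. For $\mathsf U_\exists$, separating the last step of the tef gives $\varphi\,\mathsf U_\exists\,\psi\equiv\psi\veebar((\mathsf X_\exists\psi)\,\mathsf M_\exists\,\varphi)$. The required formula is $\exists x([x]\wedge\varphi^x)$.

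In the lax case, put $\mathsf D$ in front of the clauses for $\vee$, $\mathsf X_\exists$ and $\mathsf F_\exists$. Duplication does not change the support of $S|x$. Two copies of each member realise any overlapping split. Likewise, $k+1$ copies realise any support obtained by shifting arbitrarily many copies by at most $k$. By induction, $S\models\varphi^x$ if and only if the support of $S|x$ satisfies $\varphi$ in the lax semantics. ∎

## 4 Normal Form Theorems

We first show that countable multiteams suffice for QB, and then translate QB into MSO. Subformulae are evaluated over alphabets $\Gamma=2^V$ with $V\supseteq\mathrm{AP}$, so that $\Sigma\subseteq\Gamma$.

### 4.1 Reduction to countable teams

A *colouring* is a map $c$ from $\Gamma^\omega$ to a finite set such that each class $c^{-1}(e)$ is $\omega$-regular, and $c(at)$ is determined by the letter $a$ and the colour $c(t)$.

A *cell of level $n$* is a set $w\,c^{-1}(e)$ with $w\in\Gamma^n$. The cells of level $n$ form a finite partition of $\Gamma^\omega$, which is refined by level $n+1$. A cell is *heavy* in $T$ if it contains infinitely many members of $T$.

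We write $T\approx_c S$ if the following hold:

1. The same cells are heavy in $T$ and in $S$.
2. For each colour, $T$ and $S$ have the same number of members of that colour, counted in $\mathbb N\cup\{\infty\}$.

This equivalence is compatible with finite disjoint unions. The next lemma gives a converse.

**Lemma 9.** *If $T\approx_cS$ and $T=T_1\uplus\dots\uplus T_r$, then $S=S_1\uplus\dots\uplus S_r$ with $T_j\approx_cS_j$ for all $j$.*

*Proof.* A cell is heavy in $S$ if and only if it is heavy in some $T_j$. We distribute the members of $S$ in two rounds.

In the first round, consider the countably many pairs $(j,D)$, where $D$ is a cell, taken together with its level, that is heavy in $T_j$. Each such $D$ is heavy in $S$. We can therefore choose pairwise distinct members $s_{j,D}$ of $S$ with $s_{j,D}$ in $D$. Put $s_{j,D}$ into $S_j$.

In the second round, let $s$ be any remaining member, and let $D_0\supseteq D_1\supseteq\cdots$ be its cells. There is a $j$ such that every $D_n$ that is heavy in $S$ is heavy in $T_j$. Indeed, if there is a last heavy $D_n$, take any $j$ for which it is heavy in $T_j$. If all $D_n$ are heavy, use the pigeonhole principle. If none is, take any $j$. Put $s$ into $S_j$.

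Suppose that $D$ is heavy in $T_j$. On every deeper level it has a subcell that is heavy in $T_j$. The first round therefore makes $D$ heavy in $S_j$.

Suppose that $D$ is not heavy in $T_j$. If $s_{j,D'}$ lies in $D$, then $D'$ has smaller level than $D$, since otherwise $D'\subseteq D$. So the first round puts only finitely many members from $D$ into $S_j$. The second round puts members from $D$ into $S_j$ only if $D$ is not heavy in $S$. Hence $D$ is not heavy in $S_j$.

Finally, fix a colour. Its multiplicities in $T_1,\dots,T_r$ and in $S_1,\dots,S_r$ are infinite for the same indices and have the same sum. Moving finitely many members between the $S_j$ makes them equal, and this does not change which cells are heavy. ∎

**Theorem 10.** *For every QB-formula $\Phi$ one can compute a colouring $c$ such that $\approx_c$-equivalent multiteams agree on $\Phi$.*

*Proof.* We use induction on $\Phi$. For $[\alpha]$, let $c(t)$ be the set of subformulae of $\alpha$ that are true on $t$. Negation keeps the colouring, and conjunction takes the product of two colourings.

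For $\mathsf D\Psi$, keep the colouring of $\Psi$. Let $T\approx_cS$. Given a duplication of $T$, partition $T$ by the number of copies made. Transfer this partition to $S$ by Lemma 9, and duplicate $S$ accordingly. The two duplications are $\approx_c$-equivalent.

For $\exists p\,\Psi$, let $c$ be the colouring for $\Psi$, and define
$$c'(t)=\big(c(t),\ \{c(t^u)\mid u\text{ finite}\}\big).$$
The value $c'(at)$ is determined by $a$ and $c'(t)$. The classes of $c'$ are effectively $\omega$-regular, by closure under projection and Boolean operations. Let $T\approx_{c'}S$, and let $T'$ be a $p$-expansion of $T$ with bound $n$. We construct a $p$-expansion of $S$ that is $\approx_c$-equivalent to $T'$.

Partition $T$ according to the finitely many pairs $(u_i,c(t_i^{u_i}))$, and transfer the partition to $S$ by Lemma 9. It suffices to treat each part separately. We may thus assume that all members of $T$ receive the same set $u$, and that all members of $T'$ have the same colour $e$.

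First expand every member of $S$ by $u$, obtaining $S'$. For $m\ge n$, the level-$m$ $c'$-cell of $t$ determines the level-$m$ $c$-cell of $t^u$. Hence $S'$ and $T'$ have the same heavy $c$-cells on all levels $m\ge n$. Cells of smaller level are finite unions of these, so the same holds on every level.

In particular, only finitely many members $s$ of $S$ have $c(s^u)\ne e$. Each of them has the same $c'$-colour as some member of $T$, so there is a finite $v$ with $c(s^v)=e$. Replace $s^u$ by $s^v$. These finitely many changes preserve both boundedness and the heavy cells. Now all members of $S'$ have colour $e$, and $S'$ and $T'$ have the same size in $\mathbb N\cup\{\infty\}$. Thus $S'\approx_cT'$. ∎

**Corollary 11.** *Let $\Phi$ and $c$ be as in Theorem 10.*

1. *Every multiteam agrees on $\Phi$ with one of its countable parts.*
2. *If $T$ is a team and $S\subseteq T$ meets every cell that $T$ meets, then $S$ and $T$ agree on $\Phi$.*

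*Proof.* For (1), keep all members of each cell that is not heavy, and countably infinitely many members of each heavy cell. For (2), any $r$ distinct traces of $T$ in a cell lie in distinct subcells on a sufficiently deep level. So $S$ also has at least $r$ traces in that cell. In both cases the two multiteams are $\approx_c$-equivalent. ∎

### 4.2 Translation into MSO

Countable sets of branches can be coded by sets of nodes, an idea that goes back to Rabin [15]. Let $d\colon\Sigma^*\to\Sigma$ assign a direction to each node; in MSO, $d$ is a tuple of sets. For a node $v$, let $b_d(v)$ be the trace that begins with $v$ and then follows $d$. For $A\subseteq\Sigma^*$, put
$$T(d,A)=(b_d(v))_{v\in A}.$$
Splitting $T(d,A)$ is the same as partitioning $A$.

*Every countable multiteam over $\Sigma$ has the form $T(d,A)$.* To see this, list its distinct traces as $t_0,t_1,\dots$. Choose a prefix $v_j$ of $t_j$ that is not a prefix of any earlier trace. Let $R_j$ be the set of prefixes of $t_j$ that extend $v_j$. The sets $R_j$ are infinite and pairwise disjoint. Let $d$ follow $t_j$ on $R_j$, and put into $A$ one node of $R_j$ for each copy of $t_j$.

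For a word $w$, let $wT$ be obtained by prefixing every member of $T$ with $w$. Let $T/w$ consist of the members that begin with $w$, with that prefix removed.

**Definition 12.** A *valuation* over $\Gamma$ consists of a finite commutative monoid $(M,+,0)$, endomorphisms $h_a$ of $M$ for $a\in\Gamma$, and a map $\mu$ from countable multiteams over $\Gamma$ to $M$, such that
$$\mu(\emptyset)=0,\qquad\mu(T\uplus S)=\mu(T)+\mu(S),\qquad\mu(aT)=h_a(\mu(T)).$$
It is *definable* if, for each $m\in M$, an MSO formula $\delta_m(d,A,w)$ expresses that $\mu(T(d,A)/w)=m$. It *recognises* $\Phi$ if there is a set $M_\Phi\subseteq M$ such that a countable $T$ satisfies $\Phi$ exactly when $\mu(T)\in M_\Phi$.

Definability concerns only multiteams over the original alphabet $\Sigma$. Expansions are never coded in the tree.

**Theorem 13.** *Every QB-formula is recognised by a definable valuation. Its monoid, endomorphisms, accepting set and defining formulae are computable.*

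*Proof.* We use induction on the formula.

*Atoms and Boolean connectives.* For $[\alpha]$, take the colouring from the proof of Theorem 10, and let $\mu(T)$ be the set of colours occurring in $T$. Addition is union, and $h_a$ is induced by the update of colours. This valuation is definable, because MSO can say that some $b_d(v)$ with $v\in A$ passes through $w$ and continues in a given $\omega$-regular language. Negation complements the accepting set. Conjunction takes the product of two valuations.

For the remaining cases, let $\mu$ be a definable valuation recognising $\Psi$. Let $N$ be the finite monoid of all endomorphisms of $M$ under composition. For $P\subseteq N$, put
$$Z(T,P)=\Big\{\sum_{\nu\in P}\nu(\mu(T_\nu))\ \Big|\ T=\biguplus_{\nu\in P}T_\nu\Big\}.$$
We think of each member as choosing a *weight* $\nu\in P$. Since $\mu$ and the weights preserve sums, parts of equal weight can be merged or divided without changing the value. In particular,
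$$Z(T\uplus S,P)=Z(T,P)+Z(S,P),\tag{1}$$
where subsets of $M$ are added elementwise.

*The case $\mathsf D\Psi$.* Let $\mu'(T)\subseteq M$ be the set of $\mu$-values of the duplications of $T$. Then $\mu'(T)=Z(T,J)$, where $J\subseteq N$ is the finite set of maps $x\mapsto jx$ with $j\ge1$. By (1), $\mu'$ preserves sums, and $\mu'(aT)$ is the image of $\mu'(T)$ under $h_a$. The valuation $\mu'$ is defined in MSO by quantifying over partitions of $A$ into $|J|$ sets. Finally, $T\models\mathsf D\Psi$ if and only if $\mu'(T)$ meets $M_\Psi$.

*The case $\exists p\,\Psi$.* Let $M'$ be the monoid of functions from $\mathcal P(N)$ to $\mathcal P(M)$ under pointwise addition. Put
$$\mu'(T)(P)=\bigcup\{Z(T',P)\mid T'\text{ is a $p$-expansion of }T\}.$$
Then $T\models\exists p\,\Psi$ if and only if $\mu'(T)(\{\mathrm{id}\})$ meets $M_\Psi$. An expansion of a disjoint union of two multiteams is a pair of expansions, so $\mu'$ preserves sums by (1).

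For a letter $a$ not containing $p$, let $H_a=\{h_a,h_{a\cup\{p\}}\}$. For a word $u=a_1\cdots a_n$, let $H_u=H_{a_1}\cdots H_{a_n}$, with $H_\varepsilon=\{\mathrm{id}\}$. Consider a weighted expansion of $aT$. Each member chooses a weight $\nu\in P$, a first letter $b\in\{a,a\cup\{p\}\}$, and an expansion of its tail. Deleting $b$ and changing the weight to $\nu h_b$ preserves the value. Every expansion of $T$ with weights in $PH_a$ arises in this way. Hence
$$\mu'(aT)(P)=\mu'(T)(PH_a).\tag{2}$$
The map that sends $F\in M'$ to $P\mapsto F(PH_a)$ is an endomorphism of $M'$. So $\mu'$ is a valuation.

It remains to define $\mu'$ in MSO. A *cut* is a set $W\subseteq\Sigma^*$ that contains exactly one prefix of every trace. Cuts are finite by König's lemma. We claim that, for $T$ over $\Sigma$,
$$\mu'(T)(P)=\bigcup_{W\text{ a cut}}\ \sum_{u\in W}Z(T/u,\,PH_u).\tag{3}$$

For the inclusion $\supseteq$, write $T=\biguplus_{u\in W}u(T/u)$. Since $\mu'$ preserves sums, (2) gives
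$$\mu'(T)(P)=\sum_{u\in W}\mu'(T/u)(PH_u).$$
Each summand contains $Z(T/u,PH_u)$, because $T/u$ is an expansion of itself.

For the inclusion $\subseteq$, take a weighted expansion with bound $n$, and let $W=\Sigma^n$. A member $ut$, with $u\in W$, is expanded to some $b_1\cdots b_nt$, so its tail $t$ is unchanged. If its weight is $\nu$, give the member $t$ of $T/u$ the weight $\nu h_{b_1}\cdots h_{b_n}\in PH_u$. The total value is unchanged. This proves (3).

Every branch through $w$ passes through exactly one node of $wW$. One partition of $A$ can therefore serve all summands of (3) at once. Thus $m\in\mu'(T(d,A)/w)(P)$ if and only if there are a cut $W$ and a partition $(A_\nu)_{\nu\in N}$ of $A$ such that

- $T(d,A_\nu)/wu$ is empty whenever $u\in W$ and $\nu\notin PH_u$, and
- $m=\sum_{u\in W}\sum_{\nu\in N}\nu\big(\mu(T(d,A_\nu)/wu)\big)$.

Both conditions are expressible in MSO. The map $wu\mapsto PH_u$ is the run of a finite automaton started at $w$. The inner sum at $wu$ is determined by the formulae $\delta_{m'}(d,A_\nu,wu)$. To evaluate the outer sum, guess a labelling by $M$ of the finite tree between $w$ and $wW$. Require that each leaf carries its inner sum, each other node carries the sum of the labels of its children, and $w$ carries $m$.

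Finally, each equation $\mu'(T(d,A)/w)=F$ is a Boolean combination of these membership statements. ∎

For $U\subseteq\Sigma^*$, let $\mathrm{Br}(U)$ be the team of traces all of whose prefixes lie in $U$. This team may be uncountable.

**Theorem 14 (Tree normal form).** *For every QB-formula $\Phi$ one can compute MSO formulae $\theta(d,A)$ and $\chi(U)$ that express $T(d,A)\models\Phi$ and $\mathrm{Br}(U)\models\Phi$, respectively.*

*Proof.* Let $\theta$ be the disjunction of the formulae $\delta_m(d,A,\varepsilon)$ for $m\in M_\Phi$. Let $c$ be the colouring from Theorem 10. The formula $\chi(U)$ says that there are $d$ and $A$ such that

- $\theta(d,A)$ holds,
- the branches $b_d(v)$, for $v\in A$, are pairwise distinct and belong to $\mathrm{Br}(U)$, and
- for every node $w$ and colour $e$, if $\mathrm{Br}(U)$ meets $w\,c^{-1}(e)$, then so does $T(d,A)$.

These conditions quantify only over nodes, sets of nodes and single branches, so they are in MSO. There are countably many cells, so some pair $(d,A)$ satisfies the last two conditions. By Corollary 11(2), every such $T(d,A)$ agrees with $\mathrm{Br}(U)$ on $\Phi$. ∎

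## 5 Computational Properties

We consider three decision problems.

- *Model checking* asks whether $\mathrm{Traces}(K)\models\varphi$. Here $\mathrm{Traces}(K)$ is the team of traces of a finite Kripke structure $K$ from its initial state.
- *Satisfiability* asks whether $\varphi$ has a nonempty model.
- *Realisability* asks, given a partition $\mathrm{AP}=\mathit{In}\cup\mathit{Out}$, whether there is a strategy $s\colon(2^{\mathit{In}})^+\to2^{\mathit{Out}}$ whose team of outcomes satisfies $\varphi$. The outcomes are the traces $(a_n\cup s(a_0\cdots a_n))_{n\in\mathbb N}$, over all input sequences.

As in [10], TOWER(poly) denotes time bounded by a tower of exponentials of polynomial height.

**Theorem 15.** *For QB, for $\mathrm{TeamLTL}^b(\sim)$, and for $\mathrm{TeamCTL}(\mathcal C_0,\sim)$ in strict or lax semantics, all three problems are decidable and lie in TOWER(poly). For a realisable formula, one can compute a finite-state strategy.*

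*Proof.* By Proposition 8 it suffices to treat a QB-formula $\Phi$. Take $\theta$ and $\chi$ from Theorem 14.

The prefixes of the traces of $K$ form a regular, hence MSO-definable, set $U_K$. By König's lemma, $\mathrm{Br}(U_K)=\mathrm{Traces}(K)$. Model checking therefore amounts to deciding $\chi(U_K)$.

By Corollary 11(1), satisfiability amounts to deciding $\exists d\,\exists A\,(A\ne\emptyset\wedge\theta(d,A))$.

The teams of outcomes of strategies are exactly the teams $\mathrm{Br}(U)$ where $U$ is nonempty and prefix-closed, and each node of $U$ has exactly one child in $U$ for each input. This is an MSO condition on $U$. If its conjunction with $\chi(U)$ is satisfiable, Rabin's theorem provides a regular $U$, which is a finite-state strategy.

Each induction step in Theorems 10 and 13 increases sizes and running time by a bounded number of exponentials. It adds a bounded number of nested quantifier blocks to the formulae $\delta_m$. The whole procedure thus takes time bounded by a tower whose height is linear in the depth of $\Phi$, with the input size on top. ∎

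We next remove the restriction to finite teams from the model checking result of [10, Section 6]. The *left-flat fragment* of $\mathrm{TeamCTL}(\mathsf X,\mathsf G_\forall,\mathsf M_\exists,\veebar)$ has no $\sim$, and $\veebar$ occurs neither under $\mathsf G_\forall$ nor in an invariant. The pumping step below is the alternating-colour technique of Kupferman, Piterman and Vardi [13].

**Theorem 16.** *In strict semantics, model checking this fragment on arbitrary finite Kripke structures is PSPACE-complete.*

*Proof.* The connectives $\wedge$, $\vee$ and $\mathsf X$ distribute over $\veebar$, and so does $\mathsf M_\exists$ in its non-invariant argument. As in [10], we can enumerate in polynomial space all ways of selecting one argument of each $\veebar$. It therefore suffices to treat a plain formula $\varphi$.

For nondecreasing $h\colon\mathbb N\to\mathbb N$, define $(t,n)\models_h\varphi$ as in classical LTL, with one change. The formula $\psi\,\mathsf M_\exists\,\xi$ requires a position $m$ with $n\le m\le h(n)$ such that $\psi$ holds at $m$ and $\xi$ holds throughout $[n,m]$. Truth at $n$ is preserved when $h$ is replaced by a function that is at least $h$ on $[n,\infty)$. We claim that, for bounded $f$,
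$$T[f]\models\varphi\iff\exists h\ \forall i:\ (t_i,f(i))\models_h\varphi.\tag{4}$$

The cases of atoms and $\mathsf X$ are immediate. For $\wedge$ and $\vee$, take the maximum of two functions $h$.

If $T[f]\models\mathsf G_\forall\psi$, then induction gives a function $h_j$ for each $T[f+j]\models\psi$. The function $h(n)=\max_{j\le n}h_j(n)$ works for all $j$. The converse follows directly by induction.

If $T[f]\models\psi\,\mathsf M_\exists\,\xi$, then Lemma 6 gives a bounded $g\ge f$ such that $T[g]\models\psi$ and $T[\min(f+j,g)]\models\xi$ for all $j$. These are finitely many statements. Take the maximum of their functions $h$ and of a bound on $g$. Conversely, the witnessing positions $g(i)\le h(f(i))$ are bounded, so Lemma 6 applies. This proves (4).

Now label traces with a fresh proposition $r$. A *block* is a maximal interval on which $r$ is constant. Let $\varphi^r$ be the LTL-formula that reads $\varphi$ classically, but requires each $\mathsf M_\exists$ to be fulfilled within the current or the next block. It has $O(|\varphi|)$ distinct subformulae.

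Take a Büchi automaton $\mathcal A$ for the labelled traces of $K$ that have infinitely many blocks and violate $\varphi^r$. It has $q\le|K|\,2^{O(|\varphi|)}$ states and can be explored in polynomial space. We claim that $\mathrm{Traces}(K)\models\varphi$ if and only if $\mathcal A$ accepts no word whose blocks all have length $q$.

If it accepts no such word, then every trace of $K$ satisfies $\varphi$ under $\models_h$ for $h(n)=n+2q$, and (4) applies.

If it accepts such a word, then an accepting run repeats a state within each block. Given $h$, pump these loops from left to right so that block $j+1$ ends after $h(e_j)$, where $e_j$ is the last position of block $j$. The resulting word is accepted, so it labels a trace of $K$ and violates $\varphi^r$. On this word, satisfaction under $\models_h$ would imply $\varphi^r$. Hence no $h$ satisfies the right-hand side of (4).

The condition on $\mathcal A$ can be tested in polynomial space, using a binary counter for block lengths.

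For hardness, take a deterministic polynomial-space machine that runs forever unless it accepts. Let $K$ generate its initial configuration followed by arbitrary symbols. Using literals, $\wedge$, $\vee$ and $\mathsf X$, let $\beta$ say that the current position shows an accepting state or a local error in passing to the next configuration. Then $\mathrm{Traces}(K)\models\beta\,\mathsf M_\exists\,\top$ if and only if the machine accepts. ∎

## 6 Connections to Other Forms of Asynchronicity

### 6.1 The remaining tef operators

Each tef operator outside $\mathcal C_0$ can enforce synchronous progress, by the parity device of Gutsfeld et al. [9]. Undecidability is then to be expected from [14]. We give a direct reduction that works for each operator alone and in both semantics.

**Theorem 17.** *Let $\mathcal C\subseteq\mathcal C_0\cup\{\mathsf F_\forall,\mathsf G_\exists,\mathsf U_\exists,\mathsf U_\forall,\mathsf M_\exists\}$. In both strict and lax semantics, model checking $\mathrm{TeamCTL}(\mathcal C,\sim)$ is decidable if and only if $\mathcal C\subseteq\mathcal C_0$.*

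*Proof.* One direction is Theorem 15. For the other, call a multiteam *clocked* if the proposition $o$ alternates on every member, with all members in the same phase. Let $\sigma=o\veebar\neg o$. On a clocked multiteam, a step of a tef preserves $\sigma$ exactly when all members move. Hence each of
$$\mathsf G_\exists(\sigma\wedge\psi),\qquad{\sim}\mathsf F_\forall{\sim}(\sigma\wedge\psi),\qquad{\sim}(({\sim}\psi)\,\mathsf M_\exists\,\sigma)$$
says that $\psi$ holds after every constant shift. Denote this property by $\Box\psi$. Since $\mathsf U_\forall$ defines $\mathsf F_\forall$ and $\mathsf U_\exists$ defines $\mathsf M_\exists$, the operator $\Box$ is available whenever $\mathcal C\not\subseteq\mathcal C_0$. Parts and constant shifts of clocked multiteams are again clocked.

Take a finite set of tiles with horizontal and vertical compatibility relations $H$ and $V$. It is undecidable whether they tile the plane [1]. By compactness, this is equivalent to tiling $\{(i,j)\mid1\le i\le j\}$. For a tile $a$ and $1\le i\le j$, define a trace $t(a,i,j)$ as follows:

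- $s$ holds only at $0$, and $o$ holds exactly at the even positions.
- $x,x',y,y'$ hold only at $i,\ i+1,\ j,\ j+1$, respectively.
- $a$ holds exactly from position $i$ on, and no other tile occurs.
- $e$ holds exactly from position $i$ on if $i$ is even, and nowhere otherwise.

A finite Kripke structure generates these traces, together with limit traces in which $y$ and $y'$ never occur. Its team is clocked. Let $\psi$ be the conjunction of

$$
\begin{aligned}
&\Box\big(\langle s\rangle\veebar(x\hookrightarrow\Box\langle y\rangle)\big),\\
&\Box\Big(((a\wedge x')\vee(b\wedge x))\hookrightarrow\Box{\sim}\big(\langle y\wedge e\rangle\wedge\langle y\wedge\neg e\rangle\big)\Big)&&\text{for }(a,b)\notin H,\\
&\Box\Big(x\hookrightarrow\Box{\sim}\big(\langle a\wedge y'\rangle\wedge\langle b\wedge y\rangle\big)\Big)&&\text{for }(a,b)\notin V.
\end{aligned}
$$

In a subteam, the first formula says that for all $1\le i\le j$ some $t(a,i,j)$ is present. The second forbids the joint presence of $t(a,i,j)$ and $t(b,i+1,j)$, which differ on $e$. The third forbids the joint presence of $t(a,i,j)$ and $t(b,i,j+1)$. Thus the structure satisfies $\top\vee\psi$ if and only if a tiling exists. All these readings hold in both semantics. ∎

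### 6.2 Unbounded asynchronous operators

On finite teams, the operators $\mathsf F$ and $\mathsf F_\exists$ coincide. On infinite teams, a logic containing both is sensitive to set theory. A related phenomenon is known for MSO+U on trees [4], and our comparison of bounds on subteams is modelled on a standard device for that logic [5].

For $f,g\colon\mathbb N\to\mathbb N$, write $f\le^*g$ if $f(n)\le g(n)$ for almost all $n$. Let $\mathfrak b$ be the least size of a $\le^*$-unbounded family, and $\mathfrak d$ the least size of a $\le^*$-cofinal family. We use three standard facts [2]:

- $\mathfrak b\le\mathfrak d$.
- If $\mathfrak b=\mathfrak d$, there is a *scale*, that is, a $\le^*$-increasing cofinal sequence of length $\mathfrak b$.
- Each of $\mathfrak b=\mathfrak d$ and $\mathfrak b<\mathfrak d$ can be forced over any model of ZFC.

**Theorem 18.** *There are a two-state Kripke structure $K_0$ and a formula $\Xi$, with one proposition and the temporal operators $\mathsf X,\mathsf F,\mathsf G,\mathsf F_\exists$, such that in strict semantics*
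$$\mathrm{Traces}(K_0)\models\Xi\iff\mathfrak b=\mathfrak d.$$

*Proof.* Let $K_0$ generate all traces over the proposition $p$ that begin with $p$. For a trace $t$ with infinitely many occurrences of $p$, let $a_t(n)$ be the distance from occurrence $n$ to occurrence $n+1$. Call occurrence $n$ *$h$-slow* if $a_t(n+1)\le h(a_t(n))$. Put
$$\rho=p\hookrightarrow{\sim}\Big(\top\vee\big(\mathsf X\mathsf F_\exists p\wedge{\sim}\mathsf X\mathsf F_\exists(p\wedge\mathsf X\mathsf F_\exists p)\big)\Big).$$
Consider the members that currently stand at an occurrence of $p$. The formula $\rho$ says that on any set of them where the current gap is bounded, the next gap is bounded too. Equivalently, their current occurrences are all $h$-slow for a single $h$.

Let $\varphi_{\rm ae}=\mathsf F\mathsf G\rho$ and $\varphi_{\rm io}=\mathsf G\mathsf F(p\wedge\rho)$. We need two facts about a team $S$ of traces with infinitely many occurrences of $p$.

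**(a)** *If, for some $h$, almost all occurrences on each trace are $h$-slow, then $S\models\varphi_{\rm ae}$. The converse holds if every $a_t$ tends to infinity.*

For the first claim, move each trace past its exceptions. For the converse, let $S[f]\models\mathsf G\rho$. Let $h(m)$ be the supremum of $a_t(n+1)$ over all $t$ and all occurrences $n$ at or after position $f(t)$ with $a_t(n)\le m$. Each trace contributes finitely many terms. If $h(m)$ were infinite, we could move distinct traces to occurrences with current gap at most $m$ and unbounded next gap. This would refute $\rho$. So $h$ is finite-valued and has the required property.

**(b)** *If, for some $h$, each trace has infinitely many $h$-slow occurrences, then $S\models\varphi_{\rm io}$. The converse holds if every $a_t$ is strictly increasing.*

The first claim is immediate. For the converse, move every trace to its occurrence $k$. We obtain a function $h_k$ such that every trace has an $h_k$-slow occurrence $n\ge k$. Since $a_t(n)\ge n\ge k$, this occurrence is $h$-slow for $h(m)=\max_{j\le m}h_j(m)$.

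Now define
$$\Xi=\top\vee\Big([\mathsf G\mathsf Fp]\wedge{\sim}\varphi_{\rm io}\wedge{\sim}\big(\top\vee(\varphi_{\rm io}\wedge{\sim}\varphi_{\rm ae})\big)\Big).$$
It asks for a subteam $T$ that fails $\varphi_{\rm io}$, and in which every subteam satisfying $\varphi_{\rm io}$ also satisfies $\varphi_{\rm ae}$.

*Suppose $\mathfrak b=\mathfrak d$.* Take a scale $(u_\gamma)_{\gamma<\mathfrak b}$ with $u_\gamma(m)>m$ for all $m$. Let $t_\gamma$ have the gaps $a(0)=1$ and $a(n+1)=u_\gamma(a(n))$. Let $T$ consist of these traces, and consider a subteam $S=\{t_\gamma\mid\gamma\in J\}$.

If $J$ is bounded by $\beta<\mathfrak b$, then $S\models\varphi_{\rm ae}$ by (a) with $h=u_\beta$. If $J$ is cofinal, then for every $h$ some trace of $S$ has only finitely many $h$-slow occurrences. In that case $S\not\models\varphi_{\rm io}$ by (b). So $T$ witnesses $\Xi$.

*Suppose $\mathfrak b<\mathfrak d$.* Let $T\models[\mathsf G\mathsf Fp]\wedge{\sim}\varphi_{\rm io}$. Take an unbounded family $(u_\gamma)_{\gamma<\mathfrak b}$ of strictly increasing functions. By (b), for each $\gamma$ there is a trace $t_\gamma\in T$ whose gaps satisfy
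$$a_\gamma(n+1)>u_\gamma(a_\gamma(n))\quad\text{for almost all }n.$$
In particular, $a_\gamma$ tends to infinity. Let $S=\{t_\gamma\mid\gamma<\mathfrak b\}$, and let $n_\gamma(m)$ be the least $n$ with $a_\gamma(n)\ge m$.

The functions $z_\gamma(m)=a_\gamma(n_\gamma(m)+1)$ are fewer than $\mathfrak d$ in number. So some nondecreasing $h$ exceeds each of them infinitely often. Whenever $z_\gamma(m)\le h(m)$, occurrence $n_\gamma(m)$ of $t_\gamma$ is $h$-slow. Since $n_\gamma(m)$ tends to infinity, (b) gives $S\models\varphi_{\rm io}$.

Assume also that $S\models\varphi_{\rm ae}$. By (a), there is a nondecreasing $g$ such that almost all occurrences on each $t_\gamma$ are $g$-slow. For large $m$ and $n=n_\gamma(m)$, we obtain
$$u_\gamma(m)\le u_\gamma(a_\gamma(n))<a_\gamma(n+1)\le g(g(a_\gamma(n-1)))\le g(g(m)).$$
Then $g\circ g$ bounds the family $(u_\gamma)$, a contradiction. Hence $S\models\varphi_{\rm io}\wedge{\sim}\varphi_{\rm ae}$, and no $T$ witnesses $\Xi$. ∎

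Forcing does not change the output of an algorithm. Thus, if ZFC is consistent, it cannot prove any model checking algorithm correct for this combined logic.

## 7 Conclusion

Letting traces advance independently by uniformly bounded amounts gives a temporal team logic that expresses bounded termination and remains decidable with splitting, Boolean negation and generalised atoms. Its tree normal form solves model checking, satisfiability and synthesis together. Each of the five further tef operators considered here makes model checking undecidable, and the unbounded asynchronous operators make it dependent on set theory.

We have not proved a lower bound matching Theorem 15 for the temporal logics. We end with three questions.

- Which fragments beyond that of Theorem 16 have elementary model checking?
- Theorem 18 uses uncountable subteams. Is the combined logic decidable over countable teams?
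- Does $\mathrm{TeamLTL}^b(\sim)$ have a natural complete proof system?
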